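# On the Slowdown from Privatizing Equilibrium Computation in Aggregate Games with Cost-Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the algorithm of Gade, Winnicki and Bose can converge if it must hide, up to total variation $\varepsilon$, which player holds which cost. Privacy is required in all strictly monotone games with gradients bounded by one. Error is measured in games where a unit gradient step contracts by $\rho$. Steps are at most one, and the perturbations may have any joint law that does not depend on the game. Suppose the network is not complete, has edge weight at most $1/N$, and stays connected and non-bipartite when any one of its $N$ players is removed. Then the best error after $K$ rounds is $\exp(-\sqrt{2\ln(1/\rho)\ln(1/\lambda)K})$ up to a factor polynomial in $K$, where $\lambda$ is the second eigenvalue of the weight matrix. With non-increasing steps and gradients affine in the aggregate, the best error has order $1/(\varepsilon K)$ for $\varepsilon\le1/2$ and large $K$. With bounded perturbations and non-increasing, non-summable steps, no $\varepsilon<1$ is attainable. Our matching protocols use Gaussian perturbations that are correlated across players.

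## 1. Introduction

In an aggregate game, each player's cost is determined by her own action and the sum of all actions. Cournot competition is the standard example. When players can talk only to their neighbors in a network, they can reach the Nash equilibrium by tracking the sum through local averaging while taking projected gradient steps (Koshal et al., 2016). The messages they exchange can expose their costs.

Gade et al. (2020) add perturbations that sum to zero over each player's outgoing messages. They prove that if the honest players induce a connected, non-bipartite graph, then every reassignment of costs among those players is consistent with what a curious coalition sees. They also prove that bounded perturbations preserve exact convergence. They leave two questions open: how the algorithm behaves under a graded notion of privacy, and how to characterize the slowdown visible in their experiments.

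The second question needs the first. Consistency asks only that some perturbation sequence explain the observations, however unlikely that sequence is, so it forces no particular amount of noise. We require that reassignments be hard to distinguish statistically, and we optimize the convergence rate over step sizes and noise distributions.

### 1.1 Our Contributions

We study the algorithm with deterministic, capped step sizes and with noise whose law is fixed before the game is known. Privacy is demanded for all strictly monotone games with a given gradient bound, and speed is measured on well-conditioned games. Theorem 1 covers non-complete networks that meet the condition of Gade et al. for every single player, with edge weight at most $1/N$. It shows the following.

- Reaching error $\eta$ takes $(1+o(1))\ln^2(1/\eta)/(2\ln(1/\rho)\ln(1/\lambda))$ rounds, and the constant is exact. Without privacy, $O(\ln(1/\eta))$ rounds suffice.
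- With non-increasing steps, which Gade et al. prescribe, it takes at least of order $1/(\varepsilon\eta)$ rounds, for $\varepsilon\le1/2$ and small $\eta$. This order is attained when gradients are affine in the aggregate, as in their Cournot example.
- Under the hypotheses of their convergence theorem, an adversary can distinguish some pair of reassignments with probability arbitrarily close to one.

The lower bounds allow arbitrary dependence of the noise across players and rounds. They need only one compromised player, who looks at her own estimate of the aggregate. The upper bounds hold against all coalitions allowed by Gade et al., but use noise that is generated jointly in advance. With such noise, complete networks suffer no slowdown (Proposition 1).

## 2. Obfuscated Equilibrium Computation and Statistical Privacy

### 2.1 The Networked Aggregate Game Model

Players $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected graph $\mathfrak G$. Let $\mathcal N_i$ be the set of neighbors of $i$, excluding $i$. The weight matrix is $W=I-\delta L$, where $L$ is the graph Laplacian and $0<\delta\le1/N$. Laplacian eigenvalues lie in $[0,N]$, so those of $W$ lie in $[0,1]$. Let $\lambda<1$ be the second largest. (Gade et al. allow $\delta<1/(N-1)$ and use $\delta=1/N$ in their experiment.)

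Player $i$ chooses $x_i$ in a convex compact set $\mathcal X_i\subset\mathbb R^d$ that contains the common starting point $0$. Her cost $f_i(x_i,\bar x)$, where $\bar x=\sum_jx_j$, is continuously differentiable and convex in her action. Put
$$G_i(x_i,u)=\nabla_{x_i}f_i(x_i,u)+\nabla_uf_i(x_i,u),\qquad \phi(x)=(G_i(x_i,\bar x))_{i\in\mathcal V}.$$
Noisy estimates can be infeasible, so we take $G_i$ to be defined and $\bar L$-Lipschitz in $u$ on all of $\mathbb R^d$. Profiles are $N\times d$ arrays with the Euclidean norm.

Fix $\bar L>0$ and $\rho\in(0,1)$. Write $\Lambda=N\bar L$ and $\mu=1-\rho$. We use three classes of games.

- $\mathcal P$ contains the games in which $\phi$ is strictly monotone and $\|\phi\|\le1$ on $\mathcal X=\prod_i\mathcal X_i$.
- $\mathcal C\subset\mathcal P$ contains those in which $x\mapsto x-\phi(x)$ is $\rho$-Lipschitz on $\mathcal X$.
- $\mathcal C_{\rm aff}\subset\mathcal C$ contains those in which each $G_i$ is affine in $u$.

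Each such game has a unique equilibrium $x^*$. After rescaling costs and actions, any game of the above form with strongly monotone, Lipschitz $\phi$ belongs to $\mathcal C$ for some $\rho$. Conversely, in $\mathcal C$ the map $\phi$ is $\mu$-strongly monotone and $2$-Lipschitz, and $\|x^*\|\le1/\mu$. Moreover, $x\mapsto x-\alpha\phi(x)$ is $(1-\mu\alpha)$-Lipschitz for $\alpha\in[0,1]$.

### 2.2 The Algorithm of Gade, Winnicki and Bose

Start from $x^0=v^0=0$. In round $k\ge0$, player $i$ sends $m_{ij}^k=v_i^k+\alpha_kr_{ij}^k$ to each $j\in\mathcal N_i$. Her perturbations are *balanced*, meaning that $\sum_{j\in\mathcal N_i}r_{ij}^k=0$. She then computes
$$
\begin{aligned}
\hat v_i^k&=W_{ii}v_i^k+\delta\textstyle\sum_{j\in\mathcal N_i}m_{ji}^k,\\
x_i^{k+1}&=\operatorname{proj}_{\mathcal X_i}\big[x_i^k-\alpha_kG_i(x_i^k,N\hat v_i^k)\big],\\
v_i^{k+1}&=\hat v_i^k+x_i^{k+1}-x_i^k.
\end{aligned}\tag{1}
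$$

A *protocol* consists of deterministic step sizes $\alpha_k\in(0,1]$ and a joint law for all the perturbations. It runs for $K$ rounds or forever. It may depend on the network, the class parameters, the horizon and the privacy level, but not on the game. Its *error* on a class is the supremum of $\mathbb E\|x^K-x^*\|$ over that class.

### 2.3 Adversary Model and Privacy Definition

We keep the adversary of Gade et al. It controls a coalition $\mathcal A$ whose members follow (1). It knows the protocol and the coalition's costs and strategy sets. Its *view* consists of the coalition's variables, all messages the coalition sends or receives, and every aggregate $\bar x^k$.

Call $\mathcal A$ *admissible* if the graph induced on $\mathcal A^c$ is connected and not bipartite. **We assume throughout that every single player is an admissible coalition.**

For a game $F$ and a permutation $\pi$ that fixes each member of $\mathcal A$, let $F^\pi$ be the game in which player $i$ holds $(f_{\pi(i)},\mathcal X_{\pi(i)})$.

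**Definition 1.** A protocol is *$\varepsilon$-private* if, for every $F\in\mathcal P$, every admissible $\mathcal A$ and every such $\pi$, the views under $F$ and $F^\pi$ are within total variation distance $\varepsilon$.

### 2.4 The Source of Leakage in Algorithm (1)

Let $\Delta^k=x^{k+1}-x^k$. For a balanced array $r$, put $(Tr)_i=\delta\sum_{j\in\mathcal N_i}r_{ji}$. Then $Tr$ lies in $\mathcal Z=\{\xi:\sum_i\xi_i=0\}$. Define
$$\xi^{-1}=0,\qquad \xi^k=W\xi^{k-1}+\alpha_kTr^k.$$
Since $\hat v^k=Wv^k+\alpha_kTr^k$, induction gives
$$\hat v^k=\sum_{s<k}W^{k-s}\Delta^s+\xi^k.\tag{2}$$

The law of $\xi$ does not depend on the game. The sum in (2) records where in the network each move was made, and that record fades at rate $\lambda$. The noise must cover what remains of it, and the same noise enters the next gradient step. Our proofs quantify this conflict.

## 3. The Optimal Rates and a Protocol That Attains Them

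Let $E_K(\varepsilon)$ be the infimum of the error on $\mathcal C$ over $\varepsilon$-private $K$-round protocols. Let $E_K^\downarrow(\varepsilon)$ be the infimum of the error on $\mathcal C_{\rm aff}$ over those with non-increasing steps. Constants may depend on $\mathfrak G,\delta,d,\rho$ and $\bar L$. In part (a), they may also depend on $\varepsilon$.

**Theorem 1.** *In the setting of Section 2, suppose that $\mathfrak G$ is not complete.*

*(a) For each $\varepsilon\in(0,1)$, as $K\to\infty$,*
$$\ln\frac1{E_K(\varepsilon)}=\sqrt{2\ln(1/\rho)\ln(1/\lambda)\,K}+O(\ln K).$$
*A single protocol, $\varepsilon$-private over its entire infinite run, attains this rate.*

*(b) There are $c,C>0$ such that, for all $\varepsilon\in(0,1/2]$ and $K\ge\varepsilon^{-4}$,*
$$\frac c{\varepsilon K}\le E_K^\downarrow(\varepsilon)\le\frac C{\varepsilon K}.$$

*(c) Suppose an infinite protocol has non-increasing, non-summable steps, and all its perturbations $r_{ij}^k$ are bounded by one constant. Then it is not $\varepsilon$-private for any $\varepsilon<1$.*

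The next statement shows that the slowdown is caused by privacy, and that complete graphs have to be excluded.

**Proposition 1.** *With no perturbations and a small constant step, the error of (1) on $\mathcal C$ decays geometrically. If $\mathfrak G$ is complete, then for each $\varepsilon>0$ an $\varepsilon$-private protocol produces exactly these iterates.*

Our protocol rests on the rank computation in Section 5.1 of Gade et al. (2020), which we restate.

**Fact 1.** *On a connected non-bipartite graph, there is an array on the directed edges with any prescribed outgoing and incoming sums at the nodes, provided the two totals agree.*

Indeed, these constraints describe a flow on the bipartite double cover, which is connected. In particular, $T$ maps the balanced arrays onto $\mathcal Z$. Let $T^+$ be its pseudoinverse.

> **Protocol 1.** *Input:* steps $\alpha_k$ and budgets $\varepsilon_k>0$ with $\sum_k\varepsilon_k^2\le\varepsilon^2/2$.
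>
> 1. Starting from $s_0=0$, compute
> $$\sigma_k=\frac{s_k}{\varepsilon_k},\qquad e_k=\Lambda\big(s_k+\sqrt{Nd}\,\sigma_k\big),\qquad s_{k+1}=\lambda\big(s_k+\alpha_k(1+e_k)\big).\tag{3}$$
> 2. Draw $\xi^k$ as $\sigma_k$ times a standard Gaussian on $\mathcal Z$. Draw $\chi^k$ as a standard Gaussian on $\ker T$. All draws are independent.
> 3. Set $\alpha_kr^k=T^+(\xi^k-W\xi^{k-1})+\tau_k\chi^k$, with the constants $\tau_k$ chosen in Lemma 4.

The $\xi^k$ drawn here is the $\xi^k$ of (2). The term $\tau_k\chi^k$ hides individual messages and has no effect on the iterates.

All draws can be made before the game is known, but they must be made jointly, with each player learning only her own perturbations. Gade et al. prefer to avoid such coordination. Our lower bounds cover independently generated noise too, but we do not claim that it attains them. Noise that reacts to costs or messages, and privacy restricted to games in $\mathcal C$, are outside the scope of Theorem 1.

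**Comparison with Differentially Private Algorithms.** Ye et al. (2022) trade limiting accuracy for differential privacy. Wang and Nedić (2022) and Meng and Ma (2026) obtain exact convergence by protecting pairs of costs that behave alike near the equilibrium. Liu et al. (2025) prove limits on the accuracy of private equilibrium finding in polymatrix games. In our setting exact convergence is possible, and the obstruction concerns time.

**Comparison with Correlated-Noise Algorithms.** The closest quantitative work is Lin et al. (2024), which bounds the Kullback–Leibler leakage and the regret of one correlated perturbation scheme for online aggregate games. In decentralized learning, the convergence bound of Allouah et al. (2024) contains a slowdown term due to correlated Gaussian noise. These are guarantees for particular designs. We know of no earlier lower bound on the slowdown of (1) that holds for every noise law.

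Protocol 1 borrows several ideas. Cancelling the previous round's noise appears in Mo and Murray (2017). Placing large noise in a subspace that the iterates ignore appears in Li et al. (2020). Our accounting is the usual composition of Gaussian mechanisms.

**Comparison with Non-Private Algorithms.** Linear convergence of tracking schemes is known (e.g., Bianchi et al., 2022). We prove the version in Proposition 1 for completeness. Lei and Shanbhag (2018) place $j+1$ averaging rounds before gradient step $j$ and use $O(\ln^2(1/\eta))$ rounds. Our schedule for part (a) has the same shape. Thus a schedule that is wasteful without privacy becomes optimal with it.

## 4. A Numerical Example

Let $\mathfrak G$ be the prism, that is, two triangles joined by a perfect matching. Removing any player leaves a connected graph that contains a triangle. With $\delta=1/6$, the eigenvalues of $W$ are $1,\frac23,\frac12,\frac12,\frac16,\frac16$.

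For $\rho=1/2$, the coefficient of $\sqrt K$ in Theorem 1(a) is $\sqrt{2\ln2\,\ln(3/2)}\approx0.75$. To leading order, error $\eta$ therefore takes $1.78\ln^2(1/\eta)$ rounds at any fixed privacy level. Doubling the number of correct digits asymptotically quadruples the running time. With non-increasing steps, the running time instead grows exponentially in the number of digits.

## 5. Proof of Theorem 1

### 5.1 Proving That Privacy Forces a Slowdown

In Sections 5.1 and 5.2 we take $d=1$. For larger $d$, place all strategy sets on the first coordinate axis.

**Lemma 1.** *There are a player $a$, a permutation $\pi$ fixing $a$, a vector $g$ with $g_a=0$ and $\|g\|\le1/2$, and a constant $\gamma>0$ with the following property. For $z_i=g_{\pi(i)}-g_i$ and $\gamma_t=(W^tz)_a$,*
$$\gamma\lambda^t\le\gamma_t\le\lambda^t\qquad(t\ge1).$$

*Proof.* Since $\mathfrak G$ is not complete, $\operatorname{tr}L<N(N-1)$. Hence the least nonzero eigenvalue $(1-\lambda)/\delta$ of $L$ is below $N$, and $\lambda>0$.

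Take an eigenvector $u\perp\mathbf 1$ of $W$ for $\lambda$. Choose $a$ with $u_a\ne0$, and scale so that $u_a=1$. Let $w$ equal $1$ at $a$ and $-1/(N-1)$ elsewhere. Then $w$ is a positive multiple of the projection of the $a$-th unit vector onto $\mathbf 1^\perp$. By the spectral theorem, $(W^tw)_a=\sum_\nu p_\nu\nu^t$ for a probability vector $(p_\nu)$ on the eigenvalues $\nu\in[0,\lambda]$. For $z=u-w$ and $t\ge1$,
$$(W^tz)_a=\sum_\nu p_\nu(\lambda^t-\nu^t)\ge\lambda^t\sum_\nu p_\nu(1-\nu/\lambda).$$
If the last sum vanished, then $Lw=\frac{1-\lambda}\delta w$. Evaluating this at a neighbor of $a$ would give $(1-\lambda)/\delta=N$, a contradiction.

Let $\pi$ be a single cycle on $\mathcal V\setminus\{a\}$. Since $z_a=0$ and $z\perp\mathbf 1$, partial sums along the cycle give $g$ with $g_a=0$ and $g_{\pi(i)}-g_i=z_i$. Scale $g$ and $z$ so that $\|g\|\le1/2$. Then $\|z\|\le1$, which gives the upper bound. ∎

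Write $\xi_a=(\xi_a^k)_{k<K}$.

**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Put $y^0=0$ and $y^{k+1}=y^k-\alpha_k\psi(y^k)$, and suppose $|\psi(y^k)|\le2$ for $k\le K$. Define*
$$h^k=\sum_{s<k}\gamma_{k-s}(y^{s+1}-y^s).$$
*In an $\varepsilon$-private protocol, the laws of $\xi_a$ and $\xi_a+h$ are within total variation distance $\varepsilon$.*

*Proof.* Let $\mathcal Y$ be the convex hull of $y^0,\dots,y^K$, and let $\Psi'=\psi$. Set $\mathcal X_i=g_i\mathcal Y$ and $f_i=g_i^2\Psi(x_i/g_i)$, with $f_i=0$ if $g_i=0$. For $g_i\neq0$ we have $\phi_i=g_i\psi(x_i/g_i)$, so this game $F$ belongs to $\mathcal P$.

Whatever the noise, $x_i^k=g_iy^k$ under $F$, and $x_i^k=g_{\pi(i)}y^k$ under $F^\pi$. By (2), the sequence $\hat v_a$ is a deterministic translate of $\xi_a$ in both games, and the two translations differ by $h$. This sequence is part of the view of $\{a\}$. ∎

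The next lemma turns this near-invariance into a constraint on the steps. Put $\beta_0=\min\{\Lambda,\mu,\rho/2\}$. For $\beta\in(0,\beta_0]$, define
$$q=\mu+\beta,\qquad \Phi_k=\prod_{j=k}^{K-1}(1-q\alpha_j),\qquad \Phi_K=1.$$

**Lemma 3.** *Suppose an $\varepsilon$-private protocol has error $\eta$ on $\mathcal C_{\rm aff}$, and $\theta:=16\eta/(1-\varepsilon)\le1$. Then there is $m<K$ with $\Phi_m\le\theta$ and*
$$\sum_{k=m}^{K-1}\ \sum_{s<k}\alpha_k\alpha_s\lambda^{k-s}\,\Phi_{k+1}\le\frac{128\,\varepsilon\eta}{\beta\gamma(1-\varepsilon)^2}.\tag{4}$$

*Proof.* We test accuracy on games in which every player other than $a$ has zero cost and strategy set $\{0\}$.

*Step 1: the steps must make progress.* Take $f_a=\mu(x_a-\frac12)^2/2$ on $[0,1]$. The error is $\frac12\prod_k(1-\mu\alpha_k)\ge\Phi_0/2$, so $0<\Phi_0\le2\eta\le\theta$. Let $m$ be the least $k\ge0$ with $\Phi_{k+1}\ge\theta$. Then $\Phi_m\le\theta$.

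*Step 2: an order-preserving test game.* Let $b=\beta/N$ and $f_a=(\mu-b)x_a^2/2+bx_a\bar x$, so that $G_a(x_a,u)=\mu x_a+bu$. For each interval $\mathcal X_a\subset[-1,1]$ containing $0$, this game belongs to $\mathcal C_{\rm aff}$ and has equilibrium $0$.

The numbers $\kappa_t=(W^t)_{aa}\in[0,1]$ are non-increasing in $t$, because the spectrum of $W$ lies in $[0,1]$. Summation by parts in (2) gives
$$\hat v_a^k=\kappa_1x_a^k-\sum_{s=1}^{k-1}(\kappa_{k-s}-\kappa_{k-s+1})x_a^s+\xi_a^k.$$
Hence there are deterministic coefficients $c_{ks}$ such that
$$x_a^{k+1}=\operatorname{proj}_{\mathcal X_a}\Big[\sum_{s\le k}c_{ks}x_a^s-\beta\alpha_k\xi_a^k\Big],\qquad c_{ks}\ge0,\quad c_{kk}\ge1-q\alpha_k.\tag{5}$$

*Step 3: late projections are unlikely.* Run (5) with the same noise on $[-1,\frac12]$, $[-1,1]$ and $[-\frac12,1]$. Call the trajectories $x_-,x_\circ,x_+$. By induction, $x_-^k\le x_\circ^k\le x_+^k$. Put $D^k=x_+^k-x_-^k$.

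The third interval is the first shifted by $\frac12$. So for $p'\ge p$,
$$\operatorname{proj}_{[-1/2,1]}(p')-\operatorname{proj}_{[-1,1/2]}(p)\ge\min\{\tfrac12,\,p'-p\}.$$
It follows that $D^{k+1}\ge\min\{\frac12,(1-q\alpha_k)D^k\}$.

If $|x_\circ^k|=1$ for some $k>m$, then $D^k\ge\frac12$, and so $D^K\ge\Phi_k/2\ge\theta/2$. Since $\mathbb ED^K\le2\eta$, this event has probability at most $4\eta/\theta$.

Let $Y(\xi_a)$ be the final value of (5) on $[-1,1]$ when the projection is omitted in rounds $k\ge m$. Outside the event above, $Y=x_\circ^K$. Markov's inequality now gives
$$\mathbb P(|Y|\le\theta)\ge1-5\eta/\theta\ge(1+\varepsilon)/2.\tag{6}$$

*Step 4: privacy spreads out $Y$.* Apply Lemma 2 with $\psi(y)=y/(2K)-1$. Its increments lie in $[\alpha_k/2,\alpha_k]$, so
$$h^k\ge\frac\gamma2\sum_{s<k}\alpha_s\lambda^{k-s}\ge0.$$
By (5), adding $h$ to the noise raises no iterate in the recursion that defines $Y$. In a round $k\ge m$, the new gap between the two trajectories is at least $1-q\alpha_k$ times the old gap, plus $\beta\alpha_kh^k$. Thus, for every noise sequence,
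$$Y(\xi_a+h)\le Y(\xi_a)-M,\qquad M:=\beta\sum_{k=m}^{K-1}\alpha_kh^k\Phi_{k+1}.$$

We may assume $M>0$, since otherwise the left side of (4) is zero. For each real $t$, Lemma 2 gives
$$\mathbb P\big(Y(\xi_a)\le t+M\big)\le\mathbb P\big(Y(\xi_a+h)\le t\big)\le\mathbb P\big(Y(\xi_a)\le t\big)+\varepsilon.$$
So every interval $(t,t+M]$ has probability at most $\varepsilon$ under the law of $Y$. Covering $[-\theta,\theta]$ by such intervals and using (6) yields $(2\theta/M+1)\varepsilon\ge(1+\varepsilon)/2$. Therefore $M\le4\varepsilon\theta/(1-\varepsilon)$, which implies (4). ∎

**Lower bound in (a).** Let $K$ be large and take $\beta=1/K$. Since $\mathcal C_{\rm aff}\subset\mathcal C$, it suffices to bound the error $\eta$ on $\mathcal C_{\rm aff}$. We may assume $\theta\le1$. Put $\ell=\ln(1/\lambda)$ and
$$p=\ln\frac1{1-q}=\ln\frac1\rho+O(1/K).$$

Call round $k$ *heavy* if $\alpha_k\ge1/K$. List the heavy rounds in $[m,K)$ as $k_1>\dots>k_n$. Each heavy round contributes a factor of at least $e^{-p}$ to $\Phi$. All other rounds together contribute at least $(1-q/K)^K\ge e^{-p}$. Hence
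$$\Phi_{k_j+1}\ge e^{-pj},\qquad e^{-p(n+1)}\le\Phi_m\le\theta.\tag{7}$$

Keep only the term $(k,s)=(k_j,k_{j+1})$ in (4). With $H=\ln(1/\eta)-3\ln K-C$ for a large constant $C$, this gives
$$\ell\,(k_j-k_{j+1})\ge H-pj\qquad(1\le j<n).$$
For $C$ large enough, the second part of (7) gives $H-pj\le0$ for all $j\ge n$. The gaps $k_j-k_{j+1}$ are positive and sum to at most $K$, so
$$\ell K\ge\sum_{j\ge1}(H-pj)_+\ge\frac{(H-p)_+^2}{2p}.$$
Thus $\ln(1/\eta)\le\sqrt{2\ln(1/\rho)\ln(1/\lambda)K}+3\ln K+O(1)$. ∎

**Lower bound in (b).** Take $\beta=\beta_0$. If $\theta>\rho/4$, then $\eta>\rho/128$, which suffices because $\varepsilon K\ge1$.

Otherwise $\Phi_{m+1}\le\theta/(1-q)\le1/2$. Telescoping gives
$$q\sum_{k>m}\alpha_k\Phi_{k+1}=1-\Phi_{m+1}\ge\tfrac12.$$
Keep the terms with $k>m$ and $s=k-1$ in (4), and use $\alpha_{k-1}\ge\alpha_k$ and $\Phi_{k+1}\le1$. By the Cauchy–Schwarz inequality, the left side of (4) is at least
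$$\lambda\sum_{k>m}(\alpha_k\Phi_{k+1})^2\ge\frac\lambda{4K}.$$
Hence $\eta\ge c/(\varepsilon K)$. ∎

### 5.2 Proving That Bounded Perturbations Are Not Private

A cost with a sharp bend makes gradient play oscillate with a period that we can choose. We show that bounded noise cannot mask all periods at once.

*Choice of a window.* Let $\Gamma=2\sum_{t\ge1}\gamma_t\lambda^{-t/2}$, which is finite by Lemma 1. Take $Q$ distinct primes larger than $4\Gamma/\gamma_1$, and let $n$ be their product. Choose $\zeta>0$ with
$$1+\zeta\le\lambda^{-1/2},\qquad(1+\zeta)^n\le1+\frac1{4n^2}.$$
The steps are not summable, so $\alpha_k(1+\zeta)^k$ is unbounded. It therefore attains a running maximum at some $K\ge n$, and
$$1\le\alpha_s/\alpha_K\le(1+\zeta)^{K-s}\qquad(s\le K).\tag{8}$$
For $k$ in the window $\mathcal I=\{K-n+1,\dots,K\}$, this implies $\alpha_{k-t}/\alpha_K\le2\lambda^{-t/2}$.

Since $r$ is bounded and $Tr^s\in\mathcal Z$, the norm $\|\xi^k\|$ is at most a constant times $\sum_{s\le k}\lambda^{k-s}\alpha_s$. So $|\xi_a^k|\le B\alpha_K$ on $\mathcal I$, with $B$ independent of $Q$.

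*Choice of a period.* Let $p$ be one of the primes and $j$ a residue modulo $p$. For a sequence $w$, let $A_{p,j}(w)$ be the mean of $w^k/\alpha_K$ over the $k\in\mathcal I$ with $k\equiv j\pmod p$, minus its mean over all of $\mathcal I$.

These numbers are the values of the orthogonal projection of $w/\alpha_K$ onto the mean-zero $p$-periodic sequences on $\mathcal I$. For distinct primes, those subspaces are orthogonal by the Chinese remainder theorem. Bessel's inequality gives
$$\sum_p\frac1p\sum_jA_{p,j}(\xi_a)^2\le B^2.$$
We can therefore fix $(p,j)$ such that $A=A_{p,j}$ satisfies $\mathbb EA(\xi_a)^2\le B^2/Q$.

*Choice of a game.* Call $k\in[K-n,K-1]$ a *pulse* if $k\equiv j-1\pmod p$, and let $k_1$ be the first pulse. Put
$$y_*=\frac1p\sum_{s<k_1}\alpha_s-\frac{\alpha_K}{2p},\qquad \psi_0(y)=\mathbb 1[y>y_*]-\frac1p,$$
and run $y^{k+1}=y^k-\alpha_k\psi_0(y^k)$ from $y^0=0$.

Before round $k_1$, we have $y^k\le y_*-\alpha_K/(2p)$. If all steps from $k_1$ on were equal to $\alpha_K$, then $(y^k-y_*)/\alpha_K$ would equal $1/(2p)$ at pulses and be at most $-1/(2p)$ in the other rounds before $K$. By (8), the true steps cause an accumulated deviation of at most $1/(4n)\le1/(4p)$ in this quantity. So, by induction, for $k<K$,
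$$y^{k+1}-y^k=\alpha_k\big(1/p-\mathbb 1[k\text{ is a pulse}]\big),\qquad|y^k-y_*|\ge\alpha_K/(4p).$$

The resulting sequence $h^k/\alpha_K$ is a drift part minus a pulse part. On $\mathcal I$, the drift part lies in $[0,\Gamma/p]$. The pulse part is at least $\gamma_1$ when $k\equiv j$, and its mean over $\mathcal I$ is at most $\Gamma/p$. Hence
$$|A(h)|\ge\gamma_1-2\Gamma/p>\gamma_1/2.$$

Interpolate $\psi_0$ linearly within distance $\alpha_K/(4p)$ of $y_*$, which leaves these iterates unchanged. Then add a small positive multiple of $y$. The resulting $\psi$ satisfies the hypotheses of Lemma 2 for $K+1$ rounds, and $|A(h)|>\gamma_1/2$ still holds by continuity.

By Chebyshev's inequality, the event $|A|<\gamma_1/4$ has probability at least $1-16B^2/(\gamma_1^2Q)$ under the law of $\xi_a$. It has probability at most $16B^2/(\gamma_1^2Q)$ under the law of $\xi_a+h$. Lemma 2 forces $\varepsilon\ge1-32B^2/(\gamma_1^2Q)$. Since $Q$ is arbitrary, part (c) follows. ∎

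### 5.3 Proving Protocol 1 Is Private

Put $J=\mathbf 1\mathbf 1^\top/N$ and $S_k=\sum_{s<k}\lambda^{k-s}\|\Delta^s\|$. Since $\|W^t-J\|=\lambda^t$ for $t\ge1$, equation (2) gives $\|\hat v^k-Jx^k-\xi^k\|\le S_k$. Let $G^k$ be the array of gradients used in round $k$. In every game in $\mathcal P$,
$$
\begin{gathered}
\|G^k-\phi(x^k)\|\le\Lambda(S_k+\|\xi^k\|),\qquad S_{k+1}=\lambda(S_k+\|\Delta^k\|),\\
\|\Delta^k\|\le\alpha_k\big(1+\|G^k-\phi(x^k)\|\big).
\end{gathered}\tag{9}
$$
Under Protocol 1, comparison with (3) and Minkowski's inequality give, by induction,
$$\mathbb ES_k^2\le s_k^2,\qquad\mathbb E\|G^k-\phi(x^k)\|^2\le e_k^2.\tag{10}$$
In particular, for each $k$, the second moments of $v^k$ and $\hat v^k$ are bounded uniformly over $\mathcal P$.

**Lemma 4.** *For sufficiently large constants $\tau_k$, independent of the game, Protocol 1 is $\varepsilon$-private over a finite or infinite horizon.*

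*Proof.* Fix $F$, $\mathcal A$ and $\pi$. Let $P$ be the identity under $F$, and let $(Py)_i=y_{\pi(i)}$ under $F^\pi$. Put $U^k=P^\top\hat v^k$ and $V^k=P^\top v^k$. These list the estimates by cost function rather than by node. Let $R^k$ be the round-$k$ messages on edges that meet $\mathcal A$.

By (1), $P^\top x^k$ and $V^k$ are the same functions of $U^0,\dots,U^{k-1}$ in both games. The view is therefore the same function of $(U^k,R^k)_k$ in both. We bound the Kullback–Leibler divergence between the two laws of this larger process by the chain rule.

*The estimates.* Given the past, $U^k$ is $P^\top\xi^k$ plus the mean
$$\sum_{s<k}(P^\top W^{k-s}P)(P^\top\Delta^s).$$
The law of $P^\top\xi^k$ does not depend on $P$. Since $P^\top JP=J$, the two means differ by an element of $\mathcal Z$ of norm at most $2S_k$. For $k\ge1$, the expected divergence is thus at most $2\mathbb ES_k^2/\sigma_k^2\le2\varepsilon_k^2$. For $k=0$, we have $U^0=0$ in both games.

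*The messages.* Condition also on $U^k$. The full message array is $m_P+\tau_k\chi^k$, where
$$(m_P)_{ij}=v_i+\big(T^+(\hat v-Wv)\big)_{ij},\qquad v=PV^k,\quad\hat v=PU^k.$$
The coset $m_P+\ker T$ consists exactly of the arrays $m$ that satisfy, at every node $i$,
$$\sum_{j\in\mathcal N_i}m_{ij}=|\mathcal N_i|v_i,\qquad\sum_{j\in\mathcal N_i}m_{ji}=|\mathcal N_i|v_i+\frac{\hat v_i-v_i}\delta.\tag{11}$$

We claim that (11) for $F^\pi$ has a solution $\tilde m$ that agrees with $m_I$ on all edges meeting $\mathcal A$. Fix those entries. The equations at nodes of $\mathcal A$ hold because $\pi$ fixes these nodes. The remaining equations prescribe outgoing and incoming sums on the honest graph. The difference between the two totals depends only on the fixed entries and on $\sum_{i\notin\mathcal A}(\hat v_i-v_i)$. It is therefore the same for both games, and it is zero for $F$ because $m_I$ is a solution. Fact 1 proves the claim.

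Choose $\tilde m$ of least norm, so that it is linear in $(U^k,V^k)$. Then $\tilde m-m_P\in\ker T$ and
$$\|\tilde m-m_P\|^2\le C(\|U^k\|^2+\|V^k\|^2).$$
One constant $C$ serves all of the finitely many pairs $(\mathcal A,\pi)$.

The two conditional laws of $R^k$ are those of $\tilde m+\tau_k\chi^k$ and $m_P+\tau_k\chi^k$, restricted to the edges meeting $\mathcal A$. Their divergence is at most $\|\tilde m-m_P\|^2/(2\tau_k^2)$. By the uniform moment bounds, we can choose $\tau_k$ so that its expectation is at most $\varepsilon^22^{-k-2}$ in every game.

The total divergence is at most $2\sum_k\varepsilon_k^2+\varepsilon^2/2\le2\varepsilon^2$. Pinsker's inequality bounds the total variation by $\varepsilon$ on every finite horizon. The total variation of an infinite run is the supremum over finite horizons. ∎

### 5.4 Proving Protocol 1 Attains the Rates

**Upper bound in (a).** Take $\varepsilon_k=\varepsilon/(2k+2)$, so that $e_k\le C(k+1)s_k$. We choose the steps recursively, together with (3). Let $t_0=0$, and let $t_j$ be the first $k>t_{j-1}$ with $e_k\le\rho^j$. Set $\alpha_k=1$ in the *active* rounds $t_j$, and $\alpha_k=(\lambda\rho)^k/(1+e_k)$ in all other rounds.

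In active rounds, $\alpha_k(1+e_k)\le2$. So for $t_{j-1}<k\le t_j$, equation (3) gives
$$s_k\le\frac{2\lambda^{k-t_{j-1}}}{1-\lambda}+\frac{\lambda^k}{1-\rho},\qquad e_k\le C(k+1)\lambda^{k-t_{j-1}}.\tag{12}$$
In particular, every $t_j$ is finite.

Let $n$ be the number of active rounds before $K$, so that $t_{n-1}<K\le t_n$. Put $p=\ln(1/\rho)$ and $\ell=\ln(1/\lambda)$. Rounds strictly between $t_{j-1}$ and $t_j$ have $e_k>\rho^j$. Hence (12) implies
$$\ell\big(\min\{t_j,K\}-t_{j-1}\big)\le pj+O(\ln K)\qquad(1\le j\le n).$$
Summing gives $\ell K\le pn^2/2+O(n\ln K)$, and so $pn\ge\sqrt{2p\ell K}-O(\ln K)$.

Now take a game in $\mathcal C$. We have $x^*=\operatorname{proj}_{\mathcal X}[x^*-\alpha_k\phi(x^*)]$, and projections are non-expansive. With (10), this gives
$$\mathbb E\|x^{k+1}-x^*\|\le(1-\mu\alpha_k)\,\mathbb E\|x^k-x^*\|+\alpha_ke_k.$$
Unroll this inequality up to round $K$. Active round $t_j$ contributes at most $\rho^j\rho^{n-1-j}$. Any other round $k$ is followed by at least $n-k$ active rounds, so it contributes at most $(\lambda\rho)^k\rho^{n-k}$. Therefore
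$$\mathbb E\|x^K-x^*\|\le\rho^n\Big(\frac1\mu+\frac n\rho+\frac1{1-\lambda}\Big)\le\exp\big(-\sqrt{2p\ell K}+O(\ln K)\big).$$
Together with Lemma 4, this completes part (a). ∎

**Upper bound in (b).** For a large constant $C_0$, take
$$\varepsilon_k=\frac\varepsilon{2\sqrt K},\qquad\alpha_k=\frac6{\mu(k+k_0)},\qquad k_0=\big\lceil C_0\sqrt K/\varepsilon\big\rceil.$$
Then $\alpha_k\le1$. Put $C_1=2/(1-\lambda)$, so that $\lambda(C_1+2)<C_1$.

We show by induction that $s_k\le C_1\alpha_k$. This holds for $k=0$. If it holds for $k$, then $e_k\le3\Lambda\sqrt{Nd}\,C_1\alpha_0\sqrt K/\varepsilon\le1$ for large $C_0$. Again for large $C_0$, it follows that
$$s_{k+1}\le\lambda(C_1+2)(1+1/k_0)\,\alpha_{k+1}\le C_1\alpha_{k+1}.$$

In a game in $\mathcal C_{\rm aff}$, the error $G^k-\phi(x^k)$ is a sum of two terms. One is determined by the past and has norm at most $\Lambda S_k$. The other is linear in $\xi^k$, has conditional mean zero, and has norm at most $\Lambda\|\xi^k\|$. Put $a_k=\mathbb E\|x^k-x^*\|^2$. Non-expansiveness of the projection and convexity of the square give
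$$
\begin{aligned}
a_{k+1}&\le(1-\mu\alpha_k)a_k+\frac{\alpha_k}\mu\Lambda^2s_k^2+\alpha_k^2\Lambda^2Nd\,\sigma_k^2\\
&\le(1-\mu\alpha_k)a_k+C\Big(\alpha_k^3+\frac{K\alpha_k^4}{\varepsilon^2}\Big).
\end{aligned}
$$
Write $n=k+k_0$. Since $n^6(1-6/n)\le(n-1)^6$,
$$n^6a_{k+1}\le(n-1)^6a_k+C\big(n^3+n^2K/\varepsilon^2\big).$$
Telescoping and using $K+k_0-1\ge K$ yields
$$a_K\le\frac{k_0^6}{\mu^2K^6}+\frac C{\varepsilon^2K^2}.$$
The first term is $O(\varepsilon^{-6}K^{-3})$, which is $O(\varepsilon^{-2}K^{-2})$ when $K\ge\varepsilon^{-4}$. Taking square roots and invoking Lemma 4 completes the proof of Theorem 1. ∎

### 5.5 Proving Proposition 1

Let $\xi=0$ and $\alpha_k=\alpha$, and put $D_k=\|x^k-x^*\|$. The optimality condition for the projection gives
$$D_{k+1}^2\le D_k^2-\|\Delta^k\|^2-2\alpha\langle G^k,x^{k+1}-x^*\rangle.$$
In $\mathcal C$, we have $\langle\phi(x^{k+1}),x^{k+1}-x^*\rangle\ge\mu D_{k+1}^2$ and $\|G^k-\phi(x^{k+1})\|\le2\|\Delta^k\|+\Lambda S_k$. Young's inequality then yields
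$$(1+\alpha\mu)D_{k+1}^2\le D_k^2-\|\Delta^k\|^2+\frac\alpha\mu\big(8\|\Delta^k\|^2+2\Lambda^2S_k^2\big).$$
By (9), $S_{k+1}^2\le\lambda S_k^2+\|\Delta^k\|^2/(1-\lambda)$. With $\omega=(1-\lambda)/2$ and $\alpha$ small enough,
$$(1+\alpha\mu)D_{k+1}^2+\omega S_{k+1}^2\le D_k^2+\frac{1+\lambda}2\,\omega S_k^2.$$
So $(1+\alpha\mu)D_k^2+\omega S_k^2$ decays geometrically.

On a complete graph, take $\alpha r^k=\tau_k\chi^k$. Then $\xi=0$, and the iterates are the unperturbed ones. Since $P^\top WP=W$ for every permutation matrix $P$, the sequence $U^k$ in Lemma 4 is deterministic and identical under $F$ and $F^\pi$. Only the messages contribute to the divergence. They are handled as in that lemma, with (9) supplying the uniform bounds. ∎

## 6. Conclusions

With cost-independent noise and capped steps, statistical privacy for all strictly monotone games with bounded gradients rules out linear convergence of algorithm (1) on the non-complete networks considered here. The optimal number of rounds is quadratic in the number of correct digits, with a leading constant determined by the contraction factor and the second eigenvalue. Non-increasing steps make it exponential in the number of digits. Bounded perturbations with non-increasing, non-summable steps give no worst-case statistical privacy. We have not determined the best rate for noise that each player generates alone, or for noise that adapts to the messages she receives.
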